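# Using Diffusive Spread to Separate Relative Abundance from Unknown Regression-Type Sampling Effort in Presence-Only Point Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence-only records reveal only the product of species intensity and sampling effort. The usual ways of separating the two rely on additional data or on specified covariates and link functions. Here, we show that the spread of the population can separate them. We assume dated records, an intensity that solves a reaction–diffusion equation without directed movement, and a random initial state, for example a log-Gaussian field on a small introduction patch. Effort, diffusivity and growth are unknown. Each is assumed only to be given by some finite formula in smooth spatial maps and smooth functions of one variable. This covers regression models with unknown links, unobserved maps and any finite number of latent factors. We prove that, almost surely, the distribution of records in any space–time window identifies the relative intensity at each date, the diffusivity and a preferential sampling exponent. The population trend is also identified when density dependence is time-invariant and nonlinear in log-abundance, as in logistic growth. Given bounds on formula size and on derivatives of all orders, an estimator based on $n$ records has error $O(n^{-1/2+\delta})$ for every $\delta>0$. The constant is not explicit and depends on the invasion, but not on the overall observation probability. Absolute abundance requires further assumptions, and identifiability fails at equilibrium or under unknown directed movement.

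**Keywords:** Identifiability; Invasive species; Opportunistic data; Reaction–diffusion; Species distribution model.

## 1 Introduction

Managers of a biological invasion need to know where the species is abundant and whether it is increasing. Often their only evidence is a collection of opportunistic records. A rise in the number of records may reflect more individuals or more observers, and both change as the invasion proceeds.

Such records are commonly described by a Poisson point process (Warton and Shepherd 2010), thinned by an observation probability (Fithian and Hastie 2013; Dorazio 2014). The two components can be separated using surveys or other species (Fithian et al. 2015; Botella et al. 2021). Without these, separation usually rests on covariates and on the assumed link function, a dependence that has been much debated (Knape and Korner-Nievergelt 2015; Sólymos and Lele 2016). Mottier et al. (2026) asked whether temporal replication can help when no independent data exist. They proved identifiability for a constant intensity and a logit link with one thinning covariate. In their simulations, low observation probabilities confounded the annual intercepts, and partial pooling gave only partial relief. They also stressed how hard it is to construct an adequate effort covariate.

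Their model leaves out one feature of an invasion: the individuals present today descend from individuals that were nearby. Reaction–diffusion equations describe this (Skellam 1951) and are widely fitted to ecological data, together with a specified observation model (Wikle 2003; Louvrier et al. 2020; Chen et al. 2026). To our knowledge, they have not been shown to identify an intensity when the form of the effort model is unknown.

The closest mathematical results concern inverse problems. Bal and Uhlmann (2013) recover an elliptic equation from several solutions up to a multiplicative transformation, which the absence of drift removes. We borrow this use of the drift. He et al. (2022) study recovery of an equation from one directly observed solution. Dimension counting gives identifiability of finitely many parameters from generic experiments (Sontag 2002; see also arXiv:2612.13517). In our problem the single solution is itself hidden, and there are arbitrarily many unknown functions. Our count of derivatives adapts an argument that goes back to Hilbert's thirteenth problem (see Vitushkin 2004).

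Here, we define a model with diffusive spread and an unspecified smooth formula for effort (Section 2). We show that relative intensity is identifiable for almost every initial state, and can be estimated at a nearly parametric rate under a priori bounds on the formulas (Section 3). The proofs are in Section 4 and Appendix A.

## 2 Model

### 2.1 Thinned Poisson point process with dated records

Let $D\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. We write $z=(s,t)$ for a location $s=(s_1,s_2)$ and a date $t\in(0,T)$. The operators $\partial_1,\partial_2,\nabla,\Delta$ act on $s$. Smooth means infinitely differentiable.

Records are collected in a *window* $K=S\times I\subset D\times(0,T)$, a closed box with nonempty interior. Given the species intensity $\lambda$, they form a Poisson point process with intensity
$$\mu(s,t)=p(s,t)\,\lambda(s,t)^\kappa ,$$
where $p>0$ is the effort and $\kappa>0$. Ordinary thinning has $\kappa=1$. Other values allow observers to seek out the species, or to stop reporting it where it is common, in the spirit of preferential sampling (Diggle et al. 2010).

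Given their number, the records are independent with density $\pi=\mu/\int_K\mu$. Our targets are the *relative intensity* and the *trend*,
$$\rho(s,t)=\frac{\lambda(s,t)}{\int_S\lambda(\cdot,t)},\qquad \tau(t)=\frac{\int_S\lambda(\cdot,t)}{\int_K\lambda}.$$

### 2.2 Ecological process

The intensity solves
$$\partial_t\lambda=\nabla\cdot(d\,\nabla\lambda)+\lambda\,g(s,t,\lambda),\qquad \lambda(\cdot,0)=\chi e^{Z},\tag{1}$$
with no flux through $\partial D$. We make two assumptions.

**(A1)** The diffusivity $d$ is smooth and positive on $\bar D\times[0,T]$. The growth rate $g$ is smooth and bounded above on $\bar D\times[0,T]\times[0,\infty)$.

**(A2)** The function $\chi\in C(\bar D)$ is nonnegative and not identically zero. The field $Z=\sum_{j\ge1}\xi_jZ_j$ converges uniformly almost surely. The $\xi_j$ are independent random variables with Lebesgue densities, and the functions $Z_j\in C(\bar D)$ span a dense subspace of $L^2(D)$.

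A Matérn Gaussian field satisfies (A2) through its Karhunen–Loève expansion. The introduction patch $\{\chi>0\}$ may be arbitrarily small and may lie outside $S$.

By standard parabolic theory, $\lambda$ is bounded, positive and smooth in $D\times(0,T)$. It is also jointly smooth in $z$ and any finite set of the $\xi_j$ (Ladyzhenskaya et al. 1968; Henry 1981). Put $\ell=\log\lambda$ and $G(s,t,u)=g(s,t,e^u)$. Then
$$\partial_t\ell=d\,(\Delta\ell+|\nabla\ell|^2)+\nabla d\cdot\nabla\ell+G(s,t,\ell).\tag{2}$$

We call density dependence *time-invariant* if $\partial_t\partial_uG=0$. We call it *curved* if, for each $t\in I$, there is $s\in S$ with $\partial_u^2G(s,t,\ell(s,t))\neq0$. Logistic growth $g=r(s,t)-\gamma(s)\lambda$ with $\gamma>0$ has both properties, even when $r$ varies between years.

### 2.3 Observation process

Some restriction on effort is necessary, since an arbitrary $p$ explains any records. We only require that effort be given by a finite formula.

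**Definition.** A function of $(s,t,u)$ is a *superposition of size at most $k$* if, near each point, it is the last term of a list of at most $k$ functions, each of which is

- a smooth function of $s$ alone, of $t$ alone, or of $u$ alone;
- the sum or product of two earlier terms; or
- a smooth function of one variable applied to an earlier term.

For example, the following is a superposition for any smooth link $F$, maps $w_j$ and curves $\alpha_j$:
$$p(s,t)=F\Big(\alpha_0(t)+\sum_{j=1}^m\alpha_j(t)\,w_j(s)\Big).$$
So is any covariate obtained by smoothly interpolating finitely many smooth maps in time. So are additive models, varying-coefficient models and neural networks with smooth activations built on such covariates. Neither the formula nor its ingredients need be known, and the same maps may drive effort, dispersal and growth.

Superpositions are preserved by sums, products, quotients, logarithms and partial derivatives, wherever these are defined. They are also preserved by substituting a superposition for $u$. In each case the new size is bounded in terms of the old sizes.

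**(A3)** The functions $d$, $G$ and $p$ are superpositions.

A *candidate model* on $K$ is a tuple $(\tilde\ell,\tilde d,\tilde G,\tilde p,\tilde\kappa)$ with $\tilde\kappa>0$. Here $\tilde d$ and $\tilde p$ are positive superpositions on $K$, $\tilde G$ is a superposition on $K\times\mathbb R$, and $\tilde\ell$ is a smooth solution of (2) on $K$ with these coefficients. No initial or boundary condition is imposed on a candidate. Its associated quantities are written $\tilde\lambda,\tilde\mu,\tilde\pi,\tilde\rho,\tilde\tau$.

## 3 Model identifiability

### 3.1 Structural identifiability

*Case 1: separable effort*

This case shows the mechanism. Suppose that $\kappa=1$, $d$ is constant, $g=r(s)$ and $p=p_1(s)p_2(t)$. By (2), the function $y=\log\mu$ satisfies
$$\partial_ty=d\,(\Delta y+|\nabla y|^2)-2d\,\nabla\log p_1\cdot\nabla y+(\text{a function of }s)+(\text{a function of }t).$$
Habitat quality enters as a site effect, whereas sampling bias enters as an apparent drift. The two can be distinguished if $\nabla y$ varies enough over time.

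*Case 2: unknown formula for effort*

**Theorem 1.** *Assume (A1)–(A3). For almost every $Z$, the following holds for all windows $K$, all efforts $p$ allowed by (A3), and all $\kappa>0$. If a candidate model satisfies $\tilde\pi=\pi$, then on $K$*
$$\tilde\kappa=\kappa,\qquad \tilde d=d,\qquad \tilde\lambda(s,t)=A(t)\,\lambda(s,t)$$
*for some positive function $A$. In particular $\tilde\rho=\rho$.*

*If density dependence is time-invariant in both models and curved in the true model, then $A$ is constant and $\tilde\tau=\tau$.*

The exceptional null set does not depend on $p$, so the effort maps may be arbitrarily dependent on $Z$.

The conclusion $\tilde\rho=\rho$ extends to efforts that jump between raster cells or between years. Indeed, the theorem applies inside each cell and year, and the continuity of $\tilde\lambda/\lambda$ joins the pieces.

*Case 3: logit link with a known covariate*

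Suppose in addition that $\kappa=1$ and $\operatorname{logit}p=\alpha_0(t)+\alpha_1w(s,t)$, where $\alpha_1\neq0$ and $w$ is non-constant on $S$ at each date. Among candidates of this form with the same $w$, the intensity $\mu$ identifies absolute abundance.

Indeed, if $\tilde\mu=\mu$, Theorem 1 gives $p=A(t)\tilde p$. At a fixed date this is the constant-intensity problem of Mottier et al. (2026, Section 2.4.1). They prove that such an identity at four values of $w$ forces $A(t)=1$.

*Other cases*

The following examples show the limits of Theorem 1.

1. **The factor $A$.** For any smooth $A>0$, the intensity $A(t)\lambda$ gives the same $\mu$, with $\tilde p=pA^{-\kappa}$ and $\tilde G=G(s,t,u-\log A)+A'/A$. The first part of the theorem therefore describes the identified set exactly. Constant $A$ preserves time-invariance, so absolute abundance is not identified in the second part either.

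2. **Density dependence that is not curved.** If $G=r(s,t)-\gamma(s)u$, the same construction preserves time-invariance for every $A$. The trend is therefore not identified under Gompertz or density-independent growth.

3. **Exceptional solutions.** If $\lambda$ is itself a superposition, then $\tilde\lambda=1$, $\tilde G=0$, $\tilde p=\mu$ fits exactly. This includes equilibria and planar travelling waves.

4. **Directed movement.** Suppose candidates may include a term $-\nabla\cdot(\tilde\lambda\mathbf v)$. For any superposition $\phi(s,t)$, the intensity $e^\phi\lambda$ fits exactly, with $\tilde p=pe^{-\kappa\phi}$, $\mathbf v=2d\nabla\phi$ and
$$\tilde G=G(s,t,u-\phi)+\partial_t\phi+\nabla\cdot(d\nabla\phi)+d|\nabla\phi|^2 .$$

5. **Finitely many dates.** Polynomial interpolation in time of finitely many maps $\log\mu(\cdot,t_j)$ is a superposition. Thus $\tilde\lambda=1$ fits any finite set of snapshots.

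### 3.2 Practical identifiability

Consider first the static model with a log link for $\lambda$, a logit link for $p$ and free time-varying intercepts. Suppose $p\le\bar p$ with $\bar p$ small. Add a fixed bounded non-constant function of time to one intercept and subtract it from the other. This changes the trend, but multiplies $\mu$ by only $1+O(\bar p)$. The Kullback–Leibler divergence between the two laws of $n$ records is $O(n\bar p^2)$. Uniformly consistent estimation of the trend therefore requires $n\bar p^2\to\infty$. This is the confounding described by Dorazio (2014) and Mottier et al. (2026).

Under diffusive spread there is no such requirement. Fix $k$ and a sequence $L=(L_m)_{m\ge0}$. Let $\mathcal C(k,L)$ be the class of candidates satisfying three conditions:

- $\tilde d,\tilde G,\tilde p$ have size at most $k$, and $|\log\tilde\kappa|\le L_0$;
- for each $m$, the $C^m(K)$ norms of $\tilde\ell$, $\log\tilde d$ and $\log(\tilde p/\max_K\tilde p)$ are at most $L_m$;
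- for each $m$, the $C^m(K\times[-m,m])$ norm of $\tilde G$ is at most $L_m$.

Any two candidates lie in some common class. The overall level of effort is unrestricted. In particular, a logit effort stays in one class as its intercept tends to $-\infty$.

For distributions on $K$, let $\|\cdot\|_*$ be the Kolmogorov distance, the largest difference between their distribution functions. Define the error of a candidate by
$$\mathcal E=|\tilde\kappa-\kappa|+\|\tilde d-d\|_\infty+\|\tilde\rho-\rho\|_\infty .$$

**Theorem 2.** *Assume (A1)–(A3). For almost every $Z$, and for all $K$, $k$, $L$ and $\delta\in(0,1)$, there is a constant $C$ such that*
$$\mathcal E\le C\,\|\tilde\pi-\pi\|_*^{1-\delta}\tag{3}$$
*whenever the true model and the candidate both belong to $\mathcal C(k,L)$. The constant depends on $(\ell,d,G,K,k,L,\delta)$, but not on $p$, $\kappa$ or the candidate.*

*If the true density dependence is time-invariant and curved, the same bound holds for $\|\tilde\tau-\tau\|_\infty$ among candidates with time-invariant density dependence.*

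To obtain an estimator, enumerate a countable subset of $\mathcal C(k,L)$ whose record distributions are dense in those of the class for $\|\cdot\|_*$. Let $P_n$ be the empirical distribution of the records. Choose the first candidate for which $\|\tilde\pi-P_n\|_*$ is within $1/n$ of its infimum. For the trend, use only candidates with time-invariant density dependence.

**Corollary.** *In the setting of Theorem 2, fix $Z$ outside the null set and let the true model belong to $\mathcal C(k,L)$. Suppose the $n$ records are drawn independently from a distribution $\pi'$ with $\|\pi'-\pi\|_*\le\eta$. Then the estimator satisfies*
$$\mathbb E\,\mathcal E\le C'\,(n^{-1/2}+\eta)^{1-\delta},$$
*with $C'$ independent of $n$, $\eta$ and $p$. The same holds for the trend under the additional conditions of Theorem 2.*

Indeed, the chosen candidate satisfies $\|\tilde\pi-\pi\|_*\le2\|P_n-\pi'\|_*+2\eta+1/n$. In three dimensions, $\mathbb E\|P_n-\pi'\|_*$ is at most a universal constant times $n^{-1/2}$ (Kiefer 1961). Now apply (3) and Jensen's inequality.

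For a correctly specified model $\eta=0$, and one estimator attains every exponent below $1/2$.

## 4 Proofs

If two different models explain the same records, subtracting their equations gives a first-order equation for $\ell$ whose coefficients are superpositions. We show that a generic invasion satisfies no nontrivial equation of this kind, even approximately.

### 4.1 An invasion has more free derivatives than any formula

**Lemma 1.** *For each $k$ and $M$ there are finitely many polynomial maps, with rational coefficients and $k(M+1)$ variables, with the following property. For any superposition of size at most $k$, the vector of its derivatives in $(s_1,t,u)$ of order at most $M$ at any point is a value of one of these maps.*

*Proof.* There are finitely many ways to choose the types of the terms in the list and the earlier terms to which they refer. Fix one.

For a function of $s$, $t$ or $u$ alone, take as variables its derivatives of orders $0,\dots,M$ in $s_1$, $t$ or $u$, respectively. For a term $h(f)$, take the values of $h,h',\dots,h^{(M)}$ at the value of $f$. Sums and products need no new variables. By the product and chain rules, the derivatives of each successive term are polynomials in these variables with integer coefficients. ∎

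Call a subset of $\mathbb R^N$ *thin* if it is the closure of the range of a polynomial map with rational coefficients and at most $N-4$ variables.

Call $\ell$ *generic* if the following holds, and also holds with $s_1$ and $s_2$ exchanged. For every finite list of distinct operators of the form $\partial_1^i\partial_t^j$ or $\partial_1^i\partial_t^j\partial_2$, the corresponding vector of derivatives of $\ell$ lies outside all thin sets at every point of $D\times(0,T)$.

**Lemma 2.** *Under (A1) and (A2), $\ell$ is almost surely generic.*

The proof is in Appendix A. From now on we fix a generic $\ell$. We write
$$J^Mf=(\partial_1^i\partial_t^jf)_{i+j\le M}.$$
This vector has $N_M=(M+1)(M+2)/2$ entries. Its length is quadratic in $M$, whereas the number of variables in Lemma 1 is linear in $M$.

### 4.2 A generic invasion satisfies no first-order equation

We work with sequences indexed by $\nu$ and usually omit the index. A sequence of smooth functions on $K$ is *bounded* if each derivative is bounded uniformly in $\nu$.

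Let $\varepsilon=(\varepsilon_\nu)$ be a bounded sequence of positive numbers. A bounded sequence $f$ is *$\varepsilon$-negligible* if $\|f\|_\infty=O(\varepsilon^{1-\delta})$ for every $\delta\in(0,1)$. Sums of negligible sequences, and their products with bounded sequences, are negligible. So are their derivatives, by the interpolation inequality on a box,
$$\|f\|_{C^j}\le C_{j,m}\|f\|_\infty^{1-j/m}\|f\|_{C^m}^{j/m},$$
with $m$ arbitrarily large.

A *coefficient* is a sequence of superpositions on $K\times\mathbb R$ of bounded size, with each derivative bounded on compact sets uniformly in $\nu$. Partial derivatives of coefficients are coefficients. We write $f[\ell](z)=f(z,\ell(z))$.

**Proposition.** *Let $a,b_1,b_2,c,q$ be coefficients, and suppose that*
$$E=a[\ell]\,|\nabla\ell|^2+b_1[\ell]\,\partial_1\ell+b_2[\ell]\,\partial_2\ell+c[\ell]\,\partial_t\ell+q[\ell]\tag{4}$$
*is $\varepsilon$-negligible. Then $a[\ell]$, $b_1[\ell]$, $b_2[\ell]$, $c[\ell]$ and $q[\ell]$ are $\varepsilon$-negligible. So is $(\partial^\alpha q)[\ell]$ for every partial derivative $\partial^\alpha$ in $(s,t,u)$.*

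*Proof.* Let $k$ bound the five sizes. Each step holds for any choice of coefficients and of the sequence $\varepsilon$.

*Step 1: solving for $\partial_2\ell$.* Put
$$R=2a[\ell]\,\partial_2\ell+b_2[\ell],\qquad \zeta=\|R\|_\infty+\varepsilon .$$
By definition $R$ is $\zeta$-negligible. We claim that if $a[\ell]$ is $\zeta$-negligible, then $R$ is $\varepsilon$-negligible.

Suppose not. Then, for some $\delta_0\in(0,1)$, we have $\|R\|_\infty/\varepsilon^{1-\delta_0}\to\infty$ along a subsequence. Since $R$ is bounded, $\varepsilon\to0$ and $\|R\|_\infty/\zeta\to1$. Let $z_\nu$ maximize $|R|$ on $K$, and pass to a further subsequence so that $z_\nu\to z_*$.

For every $\delta>0$, each derivative of $R/\zeta$ and of $a[\ell]/\zeta$ is $O(\zeta^{-\delta})=O(\varepsilon^{-\delta})$. Here and below, derivatives include order zero. The same bound holds at $z_\nu$ for the derivatives of $\zeta/R$, because $|R(z_\nu)|/\zeta\to1$. Each derivative of $E/\zeta$ is $O(\varepsilon^{\delta_0-\delta})$. Hence all derivatives at $z_\nu$ of
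$$E/R\qquad\text{and}\qquad x=a[\ell]\,E/R^2$$
tend to zero. For large $\nu$, define near $z_\nu$
$$V=\partial_2\ell-\frac ER\cdot\frac{2}{1+\sqrt{1-4x}} .$$
Then $J^MV(z_\nu)\to J^M\partial_2\ell(z_*)$ for each $M$.

The difference $h=V-\partial_2\ell$ solves $a[\ell]h^2+Rh+E=0$. Therefore
$$a[\ell]\big(V^2+(\partial_1\ell)^2\big)+b_1[\ell]\,\partial_1\ell+b_2[\ell]\,V+c[\ell]\,\partial_t\ell+q[\ell]=0,\tag{5}$$
and $2a[\ell]V+b_2[\ell]=R\sqrt{1-4x}\neq0$.

Differentiate (5) repeatedly in $(s_1,t)$. This expresses $J^MV(z_\nu)$ as a fixed polynomial, with rational coefficients, in

- the vector $J^{M+1}\ell(z_\nu)$;
- the derivatives in $(s_1,t,u)$ of order at most $M$ of the five coefficients at $(z_\nu,\ell(z_\nu))$;
- the values of $V$ and $1/(2a[\ell]V+b_2[\ell])$ at $z_\nu$.

By Lemma 1, the vector $(J^{M+1}\ell,J^MV)(z_\nu)$ is a value of one of finitely many rational polynomial maps in $N_{M+1}+5k(M+1)+2$ variables. It has $N_{M+1}+N_M$ entries. Choose $M$ with $N_M\ge5k(M+1)+6$. The limit $(J^{M+1}\ell,J^M\partial_2\ell)(z_*)$ then lies in a thin set, contradicting genericity. This proves the claim.

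*Step 2: the gradient terms.* When $a=0$, the hypothesis of the claim is automatic. Thus, in any negligible expression (4) without a quadratic term, the factor multiplying $\partial_2\ell$ is negligible. We call this the linear case.

For general $a$, the sequence $R$ is itself such an expression, with factor $2a[\ell]$. The linear case with $\zeta$ in place of $\varepsilon$ shows that $a[\ell]$ is $\zeta$-negligible. By Step 1, $R$ is $\varepsilon$-negligible. The linear case now shows that $a[\ell]$ is $\varepsilon$-negligible, and hence so is $b_2[\ell]$. Exchanging $s_1$ and $s_2$ gives the same conclusion for $b_1[\ell]$.

*Step 3: partial derivatives.* Let $f$ be a coefficient with $f[\ell]$ negligible. Then
$$\partial_2(f[\ell])=(\partial_uf)[\ell]\,\partial_2\ell+(\partial_2f)[\ell]$$
is negligible. By the linear case, so is $(\partial_uf)[\ell]$. The chain rule gives the same for $(\partial_1f)[\ell]$, $(\partial_2f)[\ell]$ and $(\partial_tf)[\ell]$. By induction, every $(\partial^\alpha f)[\ell]$ is negligible.

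*Step 4: the time derivative.* By Step 2, $E'=c[\ell]\,\partial_t\ell+q[\ell]$ is $\varepsilon$-negligible. Now put $\zeta=\|c[\ell]\|_\infty+\varepsilon$. Both $c[\ell]$ and $q[\ell]$ are $\zeta$-negligible. By Step 3, so are all $(\partial^\alpha c)[\ell]$ and $(\partial^\alpha q)[\ell]$.

Suppose that $c[\ell]$ is not $\varepsilon$-negligible. Choose $\delta_0$, a subsequence and points $z_\nu\to z_*$ as in Step 1, with $c[\ell]$ in place of $R$. Near $(z_\nu,\ell(z_\nu))$, the function $f=-q/c$ is a superposition of size at most some fixed $k'$. Its partial derivatives at that point are $O(\varepsilon^{-\delta})$ for every $\delta>0$. Moreover
$$\partial_t\ell=f[\ell]+E_1,\qquad E_1=E'/c[\ell],$$
and each derivative of $E_1$ at $z_\nu$ is $O(\varepsilon^{\delta_0-\delta})$ for every $\delta>0$.

Define
$$f_1=f,\qquad f_{j+1}=\partial_tf_j+f\,\partial_uf_j,\qquad E_{j+1}=\partial_tE_j+(\partial_uf_j)[\ell]\,E_1 .$$
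By induction, $\partial_t^j\ell=f_j[\ell]+E_j$, and each derivative of $E_j$ at $z_\nu$ is $O(\varepsilon^{\delta_0-\delta})$ for every $\delta>0$. Consequently
$$\big(J^M\ell,\,J^M(f_{M+1}[\ell])\big)(z_\nu)\longrightarrow\big(J^M\ell,\,J^M\partial_t^{M+1}\ell\big)(z_*).$$

The left side is a fixed rational polynomial in $J^M\ell(z_\nu)$ and in the derivatives of $f$ in $(s_1,t,u)$ of order at most $2M$. By Lemma 1, it is a value of one of finitely many rational polynomial maps in $N_M+k'(2M+1)$ variables. The right side consists of $2N_M$ distinct derivatives of $\ell$. For large $M$ it therefore lies in a thin set, a contradiction.

Thus $c[\ell]$ is $\varepsilon$-negligible, and so is $q[\ell]$. Step 3 gives the assertion about the derivatives of $q$. ∎

### 4.3 Similar records imply similar populations

Consider a sequence of pairs in $\mathcal C(k,L)$, each consisting of a true model and a candidate, with $\|\tilde\pi-\pi\|_*\le\varepsilon$. The functions $\ell,d,G$ are fixed. The effort $p$, the exponent $\kappa$ and the candidate may vary with $\nu$. In this subsection, negligible means $\varepsilon$-negligible.

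*Comparing the equations.* Rescale $p$ and $\tilde p$ by constants so that $\pi=pe^{\kappa\ell}$ and $\tilde\pi=\tilde pe^{\tilde\kappa\tilde\ell}$. Then $\log p$ and $\log\tilde p$ are bounded sequences. The difference of the two distribution functions is a bounded sequence with supremum at most $\varepsilon$, so it is negligible. Its derivative $\tilde\pi-\pi$ is therefore negligible, and so is $\log\tilde\pi-\log\pi$.

Put
$$\theta=\kappa/\tilde\kappa,\qquad \phi=\tilde\kappa^{-1}\log(p/\tilde p).$$
Then $\tilde\ell-\phi-\theta\ell=\tilde\kappa^{-1}\log(\tilde\pi/\pi)$ is negligible. Replacing $\tilde\ell$ by $\phi+\theta\ell$ in the candidate's equation (2) thus leaves a negligible error.

Divide that equation by $\theta\tilde d$, and subtract the true equation divided by $d$. The terms $\Delta\ell$ cancel, and we find that
$$(\theta-1)|\nabla\ell|^2+\nabla\Big(2\phi+\log\frac{\tilde d}{d}\Big)\cdot\nabla\ell+\Big(\frac1d-\frac1{\tilde d}\Big)\partial_t\ell+q[\ell]\tag{6}$$
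is negligible, where
$$q(z,u)=\frac{\nabla\cdot(\tilde d\nabla\phi)+\tilde d|\nabla\phi|^2-\partial_t\phi+\tilde G(z,\phi+\theta u)}{\theta\tilde d}-\frac{G(z,u)}{d}.$$

*Relative intensity.* By the closure properties in Section 2.3, (6) has the form (4). The Proposition shows that $\theta-1$, $1/d-1/\tilde d$ and $\nabla(2\phi+\log(\tilde d/d))$ are negligible. Hence $\tilde\kappa-\kappa$, $\tilde d-d$ and $\nabla\phi$ are negligible, and so is $\nabla(\tilde\ell-\ell)$. Integrating along segments of $S$ shows that $\tilde\rho-\rho$ is negligible. We have proved that
$$\mathcal E=O(\varepsilon^{1-\delta})\quad\text{for every }\delta\in(0,1).\tag{7}$$

*Trend.* Assume the additional conditions on density dependence, and define the coefficient
$$H(z,u)=(\partial_u\tilde G)(z,\phi+\theta u)-\partial_uG(z,u).$$
Since $(\partial_uq)[\ell]$ and $\tilde d-d$ are negligible, so is $H[\ell]$. By Step 3, so are $(\partial_uH)[\ell]$ and $(\partial_tH)[\ell]$. Time-invariance gives
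$$\partial_tH=\partial_t\phi\;(\partial_u^2\tilde G)(z,\phi+\theta u),\qquad \partial_uH=\theta\,(\partial_u^2\tilde G)(z,\phi+\theta u)-\partial_u^2G .$$
It follows that
$$\partial_t\phi\;(\partial_u^2G)[\ell]=\theta\,(\partial_tH)[\ell]-\partial_t\phi\;(\partial_uH)[\ell]$$
is negligible.

Because density dependence is curved and $I$ is compact, $\min_t\max_s|(\partial_u^2G)[\ell]|>0$. So at each date there is a location where $\partial_t\phi=O(\varepsilon^{1-\delta})$, with a constant independent of the date. As $\nabla\partial_t\phi$ is negligible, $\partial_t\phi$ is negligible on all of $K$. All first derivatives of $\tilde\ell-\ell$ are then negligible, and (7) also holds for $\|\tilde\tau-\tau\|_\infty$.

*Proof of Theorem 1.* Choose a class containing both models. Apply (7) to the constant sequence, with $\varepsilon_\nu=1/\nu$. This gives $\mathcal E=0$ and, under the additional conditions, $\tilde\tau=\tau$. These are the stated conclusions. ∎

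*Proof of Theorem 2.* If (3) failed for some $\delta$, there would be pairs with $\mathcal E_\nu>\nu\|\tilde\pi_\nu-\pi_\nu\|_*^{1-\delta}$. These distances are positive by Theorem 1. Taking them as $\varepsilon_\nu$ contradicts (7). The same argument applies to the trend. ∎

## 5 Discussion

Mottier et al. (2026) concluded that temporal replication strengthens inference but cannot replace independent data, and that informative covariates are needed for both processes. Under (A1)–(A3), relative intensity is identifiable without independent data, observed covariates, a known link or pooling. The trend is identifiable too when density dependence is time-invariant and curved. The identifying assumptions have moved largely from the behaviour of observers to the biology of the species. Departure from equilibrium, usually an obstacle in modelling invasive species, is the source of the information.

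These biological assumptions are substantial. Movement towards good habitat can mimic sampling bias exactly, so the movement law must be justified on other grounds. In particular, we treated Fickian diffusion, and ecological diffusion (Chen et al. 2026) differs from it by a drift. We also assumed smooth coefficients and excluded space–time random fields that are not superpositions. Small departures from the model are covered by the term $\eta$ in the Corollary.

The rate is asymptotic, and our compactness argument gives no value for its constant. We expect the constant to be large near equilibrium and to grow quickly with formula size, since solutions of diffusion equations are well approximated by sums of a few separable terms (He et al. 2022). The minimum distance estimator shows what is statistically possible, but it is not a practical algorithm. We have not established how many records a study such as that of the coypu would need. Explicit constants for separable effort, and a version for annual data with nonlocal dispersal, remain open.

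## Appendix A Proof of Lemma 2

We use three published results. In the first two, $d$ satisfies (A1), $\omega$ is bounded, and $\psi$ solves
$$\partial_t\psi+\nabla\cdot(d\nabla\psi)+\omega\psi=0\quad\text{on }D\times[0,t_*)\tag{8}$$
with no flux through $\partial D$.

- **Unique continuation.** If $\psi(\cdot,0)$ vanishes on a disc, it vanishes on $D$. This is Theorem 2(2) of Escauriaza et al. (2006), applied along a chain of small discs.
- **Backward uniqueness.** If $\psi(\cdot,0)$ vanishes on $D$, then $\psi=0$ (Lions and Malgrange 1960).
- **Dimension.** The closure of the range of a polynomial map in $m$ variables is a finite union of smooth submanifolds of dimension at most $m$ (Bochnak et al. 1998, Sections 2.8–2.9).

Fix distinct operators $\mathcal D_1,\dots,\mathcal D_N$ as in the definition of genericity.

### A.1 The initial state controls the derivatives independently

Fix a realization of $Z$ and a point $z_*=(s_*,t_*)\in D\times(0,T)$. The derivative $v_j=\partial\lambda/\partial\xi_j$ solves
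$$\partial_tv=\nabla\cdot(d\nabla v)+\omega v,\qquad \omega=g+\lambda\,\partial_\lambda g,\tag{9}$$
with no flux and $v_j(\cdot,0)=\chi e^ZZ_j$. The function $\omega$ is bounded, and smooth for $t>0$. The corresponding derivative of $\ell$ is $v_j/\lambda$.

We claim that the vectors $(\mathcal D_i(v_j/\lambda)(z_*))_{i\le N}$, for $j\ge1$, span $\mathbb R^N$. Otherwise, some nontrivial linear combination $\mathcal D$ of the $\mathcal D_i$ satisfies $\mathcal D(v_j/\lambda)(z_*)=0$ for all $j$.

Start (9) at a time $\sigma\in[0,t_*)$ from an arbitrary element of $L^2(D)$. By interior parabolic estimates, $\mathcal D(v/\lambda)(z_*)$ is a bounded linear functional of that element. Hence
$$\mathcal D(v/\lambda)(z_*)=\int_Dv(\cdot,\sigma)\,\psi(\cdot,\sigma)$$
for some $\psi(\cdot,\sigma)\in L^2(D)$. Restarting a solution at a later time does not change the left side, so $\psi$ solves the adjoint equation (8).

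By assumption, $\chi e^Z\psi(\cdot,0)$ is orthogonal to every $Z_j$. Thus $\psi(\cdot,0)$ vanishes on $\{\chi>0\}$, which contains a disc. Unique continuation and backward uniqueness give $\psi=0$. Therefore
$$\mathcal D(v/\lambda)(z_*)=0\quad\text{for every solution of (9) started at any }\sigma<t_*.\tag{10}$$

On the other hand, we can use (9) to eliminate time derivatives. This gives $\mathcal D(v/\lambda)(z_*)=(\mathcal Pv(\cdot,t_*))(s_*)$ for a spatial differential operator $\mathcal P$ that does not depend on $v$. Up to the positive factor $d^j/\lambda$, the operators $\partial_1^i\partial_t^j$ and $\partial_1^i\partial_t^j\partial_2$ contribute the principal parts $\partial_1^i\Delta^j$ and $\partial_1^i\Delta^j\partial_2$.

These principal parts are linearly independent. Indeed, their terms of highest degree in $\partial_2$ are the distinct monomials $\partial_1^i\partial_2^{2j}$ and $\partial_1^i\partial_2^{2j+1}$. The contributions of highest order to $\mathcal P$ therefore cannot cancel, and $\mathcal P\neq0$ at $s_*$.

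Choose $f\in C_c^\infty(D)$ with $\mathcal Pf(s_*)\neq0$, and start (9) from $f$ at time $\sigma$. As $\sigma\uparrow t_*$, the function $v(\cdot,t_*)$ converges to $f$ with all derivatives near $s_*$. This contradicts (10) and proves the claim.

### A.2 Thin sets are avoided at every point

We finish with the usual parametric transversality argument. Fix a thin set $\Sigma\subset\mathbb R^N$ and an integer $m$, and condition on $(\xi_j)_{j>m}$. Consider the smooth map
$$\Phi_m(\xi_1,\dots,\xi_m,z)=(\mathcal D_i\ell(z))_{i\le N}$$
on $\mathbb R^m\times D\times(0,T)$. Let $O_m$ be the open set on which it is a submersion.

The set $\Sigma$ is a finite union of submanifolds of codimension at least four. Hence $O_m\cap\Phi_m^{-1}(\Sigma)$ is a finite union of submanifolds of dimension at most $m+3-4=m-1$. Its projection on $\mathbb R^m$ has Lebesgue measure zero. By (A2), almost surely there is no $z$ such that $(\xi_1,\dots,\xi_m,z)\in O_m\cap\Phi_m^{-1}(\Sigma)$.

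By Section A.1, for every realization and every $z$, the point $(\xi_1,\dots,\xi_m,z)$ belongs to $O_m$ for some $m$. There are only countably many choices of $m$, of $\Sigma$ and of the list of operators. Taking the union of the corresponding null events, and repeating with $s_1$ and $s_2$ exchanged, proves the lemma. ∎
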